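# THE SCOPE OF CHANEY'S SUFFICIENCY THEOREM FOR NONSMOOTH PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaney's sufficiency theorem checks a second-order inequality along sequences selected by a convex cone. We consider all tests that select sequences by their limiting direction and the limiting tangential part of their subgradients, and that are closed and invariant under scaling of the latter. For limiting subgradients, such a test is sufficient for minimality near a given direction exactly when it contains the test of a closed, possibly nonconvex, cone through that direction. For Clarke's generalized gradients, this characterization holds in the plane and fails in every dimension $n\ge3$. For $n\ge5$, the sufficient semialgebraic tests that it misses are not recursively enumerable.

## 1. Introduction

Let $f$ be Lipschitzian near the origin of $R^n$, $n\ge2$, and let $S$ be a closed set containing the origin. We are concerned with conditions under which the origin is a local solution of

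$$\text{P:}\qquad \text{minimize } f(x)\ \text{ subject to } x\in S.$$

Chaney [5, Theorem 2.5] chooses a Lipschitzian function $g$ with $g(0)=f(0)$ and $g\le f$ on $S$. To each critical direction $d^*$ he assigns a closed convex cone $C$ containing $d^*$. Under a first-order hypothesis on $C$, he obtains quadratic growth from the inequality

$$\limsup\ w_k\cdot x_k/|x_k|^2>m^*. \tag{1}$$

Here $w_k$ is a generalized gradient of $g$ at $x_k$. The inequality is required only if $x_k$ tends to $0$ in a direction belonging to $C$ and $-w_k$ tends to a normal of $C$. Different cones give different sufficiency theorems. We ask whether fewer sequences would do, and whether every correct selection of sequences comes from a cone.

We call a selection of this type a *test*, and call it *valid* if it yields a true theorem (Definition 2.2). The answers are as follows.

* For limiting subgradients, a test is valid exactly when it contains the test of a closed cone (Theorem 2.6). Nonconvex cones are both permitted and needed.
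* When Chaney's first- and second-order hypotheses are merged into one test, that test cannot be reduced for any convex cone other than a line. This holds even for functions analytic away from the origin (Theorem 2.8). Remark 2.9 settles the case in which the first-order hypothesis is kept separate.
* For Clarke's gradients, valid tests containing no cone test exist exactly when $n\ge3$ (Proposition 3.1 and Example 3.4). For $n\ge5$, no algorithm can list the semialgebraic ones (Corollary 3.6).

Thus the cone method, freed of convexity, is complete for limiting subgradients. For the gradients Chaney used, it has no effective completion when $n\ge5$. We leave the question of enumerability open for $n=3,4$.

Later work has improved sufficient conditions in other ways. Studniarski [20] obtained higher-order conditions similar to Chaney's. Conditions involving Chaney's second-order directional derivative appear in [6], were freed of semismoothness by Huang and Ng [14], and were extended to general subdifferentials by Penot [16]. Conditions using graphical derivatives of the subdifferential are given in [8], and semialgebraic functions are studied in [11]. Nonconvex constraint sets are treated by second-order variational geometry in [3]. These works provide particular sufficient conditions, many of which use function values or rates of convergence and so lie outside our class. We know of no earlier determination of all the valid conditions in the class considered here. Our impossibility result concerns the correctness of a sufficient condition, whereas hardness results such as those discussed in [1] concern the minimality of one given function.

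The direct half of Theorem 2.6 follows Chaney's proof. Its converse adapts Perron's method, as used by Ishii [15]. In §3, minimization is replaced by a deformation of mountain pass type [2], built from pseudo-gradient fields as in Chang [7]. A related contrast between Clarke's gradients and smaller subdifferentials is known for control-Lyapunov functions [17]. The transfer of the word problem to topology through the fundamental group is classical.

We write $\Sigma$ for the unit sphere of $R^n$. For $d\in\Sigma$, the tangential part of $w$ is $w^d=w-(w\cdot d)d$. A sequence of nonzero points $x_k$ tends to $0$ *in direction* $d$ if $x_k\to0$ and $x_k/|x_k|\to d$. The Clarke and limiting subdifferentials are $\partial$ and $\partial_L$. The symbol $N(C,x)$ always denotes the limiting normal cone, which is the usual one when $C$ is convex. Functions on $\Sigma$ are extended to $R^n\setminus\{0\}$ so as to be constant on rays. Smooth means $C^\infty$.

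## 2. The characterization theorem and the sharpness of cone tests

**2.1 Remark.** We use the following standard facts [9, 18] about locally Lipschitzian functions and closed sets.

(a) The multifunctions $\partial_Lg$ and $\partial g=\operatorname{conv}\partial_Lg$ are locally bounded and have closed graphs. They obey the usual rules for addition of a smooth function and for a smooth change of coordinates. A limiting subgradient of $\min(g_1,g_2)$ at $x$ is a limiting subgradient of some $g_i$ that attains the minimum at $x$.

(b) If $x$ locally minimizes $g$ on $C$, then $0\in\partial_Lg(x)+N(C,x)$. If $N(C_1,x)\cap-N(C_2,x)=\{0\}$, then $N(C_1\cap C_2,x)\subseteq N(C_1,x)+N(C_2,x)$.

(c) A vector $\nu$ is a proximal normal to $C$ at $x$ if, for some $\kappa\ge0$, we have $\nu\cdot(y-x)\le\kappa|y-x|^2$ for all $y\in C$. The graph of $N(C,\cdot)$ is the closure of the graph of the proximal normals. Every boundary point of $C$ has a nonzero limiting normal. If $C$ is a cone, then $N(C,x)$ is orthogonal to $x$ and is constant along open rays.

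(d) If $c$ is a smooth curve and $w\cdot c'(t)>0$ for all $t$ and all $w\in\partial g(c(t))$, then $g\circ c$ is strictly increasing.

**2.2 Definition.** A *test* is a closed subset $\Gamma$ of
$$\{(d,\xi)\in\Sigma\times R^n:\ \xi\cdot d=0\}$$
such that $(d,t\xi)\in\Gamma$ whenever $(d,\xi)\in\Gamma$ and $t\ge0$.

Let $g$ be Lipschitzian near $0$, and let $m^*\ge0$. We say that $g$ *passes* $\Gamma$ with constant $m^*$ if (1) holds whenever

(i) $x_k\to0$ in direction $d$;

(ii) $w_k\in\partial g(x_k)$ and $w_k\to w$;

(iii) $(d,w^d)\in\Gamma$.

The test is *valid at* $d^*\in\Sigma$ if, for every such $g$ and $m^*$, there is $\delta>0$ with

$$g(x)\ge g(0)+(m^*/2)|x|^2\quad\text{whenever } 0<|x|<\delta,\ \ \big|x/|x|-d^*\big|<\delta. \tag{2}$$

Replacing $\partial$ by $\partial_L$ defines the terms *L-passes* and *L-valid*. An L-valid test is valid, since $\partial_Lg\subseteq\partial g$.

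For a closed cone $C$, put
$$\Gamma(C)=\{(d,\xi):\ d\in C\cap\Sigma,\ -\xi\in N(C,d)\}.$$
If $d^*\in C$, we call this a *cone test at* $d^*$.

**2.3 Remarks.** For a convex cone $C$, Chaney's hypotheses on sequences satisfying (i) and (ii) are:

(A) $w\cdot d\ge0$ if $d\in C$;

(B) inequality (1) holds if $d\in C$ and $-w\in N(C,0)$.

They imply that $g$ passes $\Gamma(C)$. Indeed, let $(d,w^d)\in\Gamma(C)$. If $w\cdot d>0$, the quotient in (1) tends to $+\infty$. Otherwise (A) gives $w=w^d$, so $-w\in N(C,d)\subseteq N(C,0)$ and (B) applies.

Validity is exactly what is needed for a test to replace (A) and (B) in Chaney's theorem. If the growth inequality fails for $f$ on $S$, the first paragraph of his proof produces a violating sequence that converges in a critical direction $d^*$. This contradicts (2), since $g\le f$ on $S$. Conversely, if (2) fails along a sequence $z_k\to0$ in direction $d^*$, the growth inequality fails for $f=g$ and $S=\{0,z_1,z_2,\dots\}$, whose only tangent direction is $d^*$.

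In proving validity we may replace $g$ by $h(x)=g(x)-g(0)-(m^*/2)|x|^2$. This function vanishes at $0$ and passes the test with constant $0$.

**2.4 Lemma.** *Suppose $h$ passes $\Gamma$ with constant $0$. Then there exist $\delta>0$ and a compact set $A$ of pairs $(d,\xi)$, disjoint from $\Gamma$, such that $(d,w^d)\in A$ whenever $d\in\Sigma$, $0<r<\delta$, $w\in\partial h(rd)$ and $w\cdot d\le0$.*

**Proof.** Let $A_\delta$ be the closure of the set of these pairs. For small $\delta$, the sets $A_\delta$ are compact and nested. If all of them met $\Gamma$, some point of $\Gamma$ would belong to all of them. Since subgradients are bounded, we would obtain sequences satisfying (i)–(iii) with $w_k\cdot x_k\le0$, contrary to (1). ∎

**2.5 Lemma.** *Let $\varphi$ be Lipschitzian on $\Sigma$, and suppose that*

$$(d,\xi)\notin\Gamma\quad\text{whenever } d\in\Sigma,\ \ \varphi(d)\le\varphi(d^*),\ \ \xi\in\partial_L\varphi(d). \tag{3}$$

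*Then $\Gamma$ is not L-valid at $d^*$. If $\varphi$ is smooth, then $\Gamma$ is not valid at $d^*$. In both cases a counterexample is*
$$g(x)=|x|\big(\varphi(x)-\varphi(d^*)\big)-|x|^2,\qquad g(0)=0.$$

**Proof.** The function $g$ is Lipschitzian near $0$, and $g(td^*)=-t^2$ for $t>0$. The product rule with a smooth positive factor gives
$$\partial_Lg(rd)=\big(\varphi(d)-\varphi(d^*)-2r\big)d+\partial_L\varphi(d),$$
and $\partial_L\varphi(d)$ is orthogonal to $d$. Hence a limit $w$ of limiting subgradients in direction $d$ satisfies $w\cdot d=\varphi(d)-\varphi(d^*)$ and $w^d\in\partial_L\varphi(d)$.

If $(d,w^d)\in\Gamma$, then $w\cdot d>0$ by (3), and the quotient in (1) tends to $+\infty$. So $g$ L-passes $\Gamma$ with every constant. For smooth $\varphi$, the two subdifferentials of $g$ agree away from $0$. ∎

These counterexamples satisfy the first-order condition (A) in the direction $d^*$ itself.

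**2.6 Theorem.** *A test $\Gamma$ is L-valid at $d^*$ if and only if $\Gamma\supseteq\Gamma(C)$ for some closed cone $C$ containing $d^*$. If there is no such cone, L-validity fails for a semialgebraic function.*

**Proof.** Suppose $\Gamma\supseteq\Gamma(C)$ and $d^*\in C$. Let $h$ L-pass $\Gamma$ with constant $0$, where $h(0)=0$. Assume that $h(z_k)\le0$ along a sequence $z_k\to0$ in direction $d^*$. Put $e_k=z_k/|z_k|$, and choose rotations $T_k\to I$ with $T_kd^*=e_k$.

The compact set $T_kC\cap\{|x|\le|z_k|\}$ contains $z_k$, so $h$ has a minimizer $x_k\ne0$ on it. Put $d_k=x_k/|x_k|$. Normals to $T_kC$ at $x_k$ are orthogonal to $d_k$, so both parts of 2.1(b) apply. They give

$$w_k+u_k+c_kd_k=0, \tag{4}$$

where $w_k\in\partial_Lh(x_k)$, $c_k\ge0$ and $T_k^{-1}u_k\in N(C,T_k^{-1}d_k)$. Thus $w_k\cdot x_k\le0$, and the tangential part of $w_k$ is $-u_k$. Along a subsequence, $d_k\to d$ and $w_k\to w$. Since $\Gamma(C)$ is closed, it contains $(d,w^d)$. This contradicts (1), and so $\Gamma$ is L-valid.

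For the converse, let $\mathcal F$ be the family of semialgebraic Lipschitzian functions $\varphi:\Sigma\to(-\infty,0]$ such that
$$(d,\xi)\notin\Gamma\quad\text{whenever }\varphi(d)<0\text{ and }\xi\in\partial_L\varphi(d).$$
This family contains $0$ and, by 2.1(a), is closed under finite minima. Let $D$ be the set of common zeros of its members, and let $C$ be the closed cone consisting of $0$ and the rays through $D$.

If $d^*\notin D$, some $\varphi\in\mathcal F$ is negative at $d^*$ and therefore satisfies (3). Lemma 2.5 then gives a semialgebraic counterexample. It remains to show that $\Gamma(C)\subseteq\Gamma$.

By 2.1(c), it suffices to prove that $(d,-\nu)\in\Gamma$ when $d\in D$ and $\nu$ is a proximal normal to $C$ at $d$, possibly zero. Suppose otherwise. With $\kappa$ as in 2.1(c), define on $\Sigma$
$$q(y)=-\nu\cdot(y-d)+(\kappa+1)|y-d|^2.$$
Then $q(d)=0$, $\nabla q(d)=-\nu$, and $q(y)\ge|y-d|^2$ on $D$. Choose $0<\rho<1$ so that $(y,\nabla q(y))\notin\Gamma$ throughout the cap $V=\{y\in\Sigma:|y-d|\le\rho\}$. Put $q_1=q-\rho^2/2$.

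The compact set
$$E=\{y\in\Sigma:\ |y-d|=\rho,\ q_1(y)\le0\}$$
misses $D$. By taking a finite minimum, we find $\varphi\in\mathcal F$ that is negative on $E$. For small $\varepsilon>0$, we have $\varepsilon q_1>\varphi$ on the whole rim $|y-d|=\rho$: this follows from compactness on $E$, and from $q_1>0\ge\varphi$ on the rest of the rim.

Define $\psi=\min(\varphi,\varepsilon q_1)$ on $V$ and $\psi=\varphi$ elsewhere. Since $\psi=\varphi$ near the rim, $\psi$ is Lipschitzian. By 2.1(a) and the choice of $V$, it belongs to $\mathcal F$. But $\psi(d)<0$, which contradicts $d\in D$. ∎

**2.7 Example.** Convex cones alone would not suffice in Theorem 2.6. Let $C$ be a planar sector of angle $3\pi/2$, such as the contingent cone in [5, Example 2.10]. Suppose $C'\ne\{0\}$ is a closed cone with $\Gamma(C')\subseteq\Gamma(C)$.

Then $C'\subseteq C$. By 2.1(c), the boundary points of $C'\cap\Sigma$ in $\Sigma$ are among the two endpoints of the arc $C\cap\Sigma$. Neither endpoint can be isolated in $C'\cap\Sigma$, since it would then carry normals of both signs. Hence $C'=C$. The L-valid test $\Gamma(C)$ therefore contains the test of no nonzero convex cone.

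We next show that nothing can be removed from the test of a convex cone, even when Clarke's gradients are used.

**2.8 Theorem.** *Let $C$ be a closed convex cone other than a line, and let $d^*\in C\cap\Sigma$. No test $\Gamma$ properly contained in $\Gamma(C)$ is valid at $d^*$. A counterexample can be chosen analytic away from $0$.*

**Proof.** Choose $(d_0,\xi_0)\in\Gamma(C)\setminus\Gamma$. By Lemma 2.5, it suffices to find an analytic $\varphi$ such that $\nabla\varphi(d_0)$ is a positive multiple of $\xi_0$ and

$$\varphi(d)\le\varphi(d^*),\quad (d,\nabla\varphi(d))\in\Gamma(C)\quad\Longrightarrow\quad d=d_0. \tag{5}$$

Suppose first that $d_0\ne-d^*$. There is an invertible linear map $T$ with $|Td_0|=1$ and $Td_0\cdot Td^*>0$. Put
$$a=Td_0-\varepsilon(T^{-1})^{\top}\xi_0,\qquad \varphi(x)=-a\cdot Tx/|Tx|,$$
where $\varepsilon>0$ is small enough that $\varphi(d^*)<0$. Since $a-Td_0\in N(TC,Td_0)$, the projection of $a$ onto $TC$ is $Td_0$. With $y=Td/|Td|$, we have
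$$-\nabla\varphi(d)=T^{\top}\big(a-(a\cdot y)y\big)/|Td|.$$
In particular, $\nabla\varphi(d_0)=\varepsilon\xi_0$. Under the assumptions in (5), $a\cdot y>0$ and $a-(a\cdot y)y$ is normal to $TC$ at $(a\cdot y)y$. Uniqueness of the projection gives $(a\cdot y)y=Td_0$, and so $d=d_0$.

Now suppose $d_0=-d^*$. Then $C$ is the sum of the line through $d_0$ and the nonzero cone $C_0=C\cap d_0^\perp$. We have $\xi_0\cdot c\ge0$ on $C_0$. If equality holds for some $c\ne0$, then $-\xi_0$ is also normal to $C$ at $d_0+tc$ for $t>0$. Since $\Gamma$ is closed, we may replace $d_0$ by the direction of this point for small $t$, and the first case applies.

Otherwise, scale $\xi_0$ so that $|\xi_0|\le1/2$, and define $\varphi(d)=(d_0\cdot d)(\xi_0\cdot d-1)$ on $\Sigma$. Then $\nabla\varphi(d_0)=\xi_0$. The set $C\cap\Sigma$ is the union of the arcs $d_0\cos\theta+c\sin\theta$, $0\le\theta\le\pi$, with $c\in C_0\cap\Sigma$. Along such an arc the derivative of $\varphi$ is
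$$\sin\theta+(\xi_0\cdot c)\cos2\theta,$$
which is positive because $0<\xi_0\cdot c\le1/2$. Every point of $C\cap\Sigma$ other than $d_0$ therefore has a direction of strict descent tangent to $C$. This proves (5). ∎

**2.9 Remark.** Theorem 2.8 treats (A) and (B) as one hypothesis. Suppose instead that (A) is assumed on all of the convex cone $C$. Then *a test $\Gamma\subseteq\Gamma(C)$ guarantees (2) if and only if it contains every pair $(d^*,\xi)$ of $\Gamma(C)$.*

For sufficiency, repeat the first part of the proof of Theorem 2.6, minimizing $h(x)+|x|-e_k\cdot x$. The added function vanishes at $0$ and at $z_k$. Equation (4) acquires the term $d_k-e_k$, so $w_k\cdot d_k\le e_k\cdot d_k-1\le0$. In the limit, (A) forces $d=d^*$. The new term therefore tends to zero, and the same contradiction follows.

For necessity, suppose the pair $(d^*,\xi)$ is omitted. Then $g(x)=\xi\cdot x+|x|-d^*\cdot x-|x|^2$ satisfies (A), passes $\Gamma$, and is negative on the open ray through $d^*$.

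## 3. Tests that come from no cone

We now ask whether Theorem 2.6 remains true for Clarke's gradients.

**3.1 Proposition.** *If $n=2$, every test valid at $d^*$ contains a cone test at $d^*$.*

**Proof.** Describe directions by an angle $\theta\in R$, with $d^*$ at $\theta^*$, and tangent vectors by real numbers. Suppose $\Gamma$ contains no cone test at $d^*$. Let $Z$ be the open set of angles over which $\Gamma$ has no point. It is nonempty, since $\Gamma\not\supseteq\Gamma(R^2)$. If $\theta^*\in Z$, apply Lemma 2.5 with $\varphi=-\cos(\theta-\theta^*)$.

Otherwise, let $[a,b]$ be the component of $R\setminus Z$ containing $\theta^*$. Its length is less than $2\pi$. If $\Gamma$ contained $(a',1)$ and $(b',-1)$ with $a\le a'\le\theta^*\le b'\le b$, it would contain the test of the sector $[a',b']$. By symmetry, we may therefore assume that $(\theta,1)\notin\Gamma$ on $[a,\theta^*]$.

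The same then holds on $[a_0,\theta^*]$ for some $a_0\in Z$ slightly smaller than $a$. Take a small $\eta>0$ with $[a_0-\eta,a_0]\subset Z$. Choose a smooth function $\varphi$ on the circle with $\{\varphi\le0\}=[a_0-\eta,\theta^*]$ and $\varphi'>0$ on $[a_0,\theta^*]$. It satisfies (3), so $\Gamma$ is not valid. ∎

**3.2 Definition.** Let $n\ge3$, and let $\sigma:R^{n-1}\to\Sigma$ be inverse stereographic projection. We represent a pair $(\sigma(u),\xi)$ by $(u,\zeta)$, where $\zeta=D\sigma(u)^\top\xi$. Let $B$ be the closed unit ball of $R^{n-1}$.

A *configuration* consists of a bounded connected open set $\Omega\supset B$ and two smooth embedded arcs $\gamma_1,\gamma_2:[0,1]\to\Omega$ such that:

(a) $|\gamma_i(0)|=1$, $\gamma_i'(0)\cdot\gamma_i(0)>0$, and $\gamma_i(s)\notin B$ for $s>0$;

(b) the arcs meet only at $p=\gamma_1(1)=\gamma_2(1)$, where their tangent vectors are linearly independent.

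Its *loop* runs along $\gamma_1$, returns along $\gamma_2$, and is closed by a chord of $B$. Its *test* consists of all pairs whose direction lies outside $\sigma(\Omega)$, together with the pairs

$$\begin{aligned}
&(u,0), &&|u|\ge1,\\
&(u,-tu), &&|u|=1,\ t\ge0,\\
&(\gamma_i(s),\zeta), &&\zeta\cdot\gamma_i'(s)\le0,\ \ 0\le s\le1,\ \ i=1,2.
\end{aligned} \tag{6}$$

**3.3 Theorem.** *Let $n\ge3$, let $\Gamma$ be the test of a configuration, and put $d^*=\sigma(p)$.*

(a) *$\Gamma$ contains no cone test at $d^*$.*

(b) *If the loop is not null-homotopic in $\Omega$, then $\Gamma$ is valid at $d^*$.*

(c) *If $n\ge5$ and the loop is null-homotopic in $\Omega$, then $\Gamma$ is not valid at $d^*$.*

**Proof of (a).** Suppose $d^*\in C$ and $\Gamma(C)\subseteq\Gamma$. The closed set $E=\sigma^{-1}(C)$ contains $p$, and $(u,-\nu)\in\Gamma$ whenever $u\in E$ and $\nu\in N(E,u)$.

Since $\Gamma$ has no pairs over $\operatorname{int}B$, the set $E$ misses $\operatorname{int}B$. A point $u\in E$ with $|u|=1$ would then have the proximal normal $-u$, whereas $(u,u)\notin\Gamma$. Thus $E$ misses $B$.

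Let $J$ be the union of the two arcs. By 2.1(c) and (6), every boundary point of $E$ in $\Omega$ lies on $J$. The set $J$ is a piecewise smooth simple arc with distinct endpoints, so $\Omega\setminus J$ is connected. Since it contains $0\notin E$, it misses $E$. Hence $E\cap\Omega\subseteq J$.

Let $s_i>0$ be the first parameter at which $\gamma_i$ meets $E$. If $s_i<1$, then $-\gamma_i'(s_i)$ is normal to $E$ at $\gamma_i(s_i)$. This is impossible, since $(\gamma_i(s_i),\gamma_i'(s_i))\notin\Gamma$. If $s_1=s_2=1$, then $p$ is isolated in $E$, so $\Gamma$ contains every pair over $p$. This too is impossible, since some $\zeta$ has positive inner product with both $\gamma_i'(1)$.

**Proof of (b).** Let $h$ pass $\Gamma$ with constant $0$, where $h(0)=0$. Take $\delta$ and $A$ from Lemma 2.4. In our coordinates, $A$ is a compact subset of $\Omega\times R^{n-1}$. Put $H(r,u)=h(r\sigma(u))$ for $0<r<\delta$. Then $H\to0$ uniformly as $r\to0$, and the chain rule gives

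$$(\tau,\eta)\in\partial H(r,u),\quad\tau\le0\quad\Longrightarrow\quad(u,\eta/r)\in A. \tag{7}$$

The convexity of $\partial H$ enters through the following observation. Suppose $Q$ is a closed convex cone and $\partial H(r,u)$ misses $(-\infty,0]\times Q$. Then some $v$ in the polar cone of $Q$ satisfies

$$\tau+\eta\cdot v>0\quad\text{for all }(\tau,\eta)\in\partial H(r,u). \tag{8}$$

Indeed, strict separation gives $\alpha\ge0$ and a polar vector $v$ such that $\alpha\tau+\eta\cdot v>0$ on the compact convex set $\partial H(r,u)$. We may increase $\alpha$ slightly and divide by it. Inequality (8) persists under small changes of $(r,u,v)$, by 2.1(a), and is preserved by convex combinations of the vectors $v$. Local choices can therefore be joined by a smooth partition of unity.

For $q$ near $p$, define $\tilde\gamma_i(s)=\gamma_i(s)+s(q-p)$. There is a neighborhood of $p$ such that, for every $q$ in it, these arcs lie in $\Omega$, their loop is homotopic to the original one, and

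$$(\tilde\gamma_i(s),\zeta)\in A\quad\Longrightarrow\quad\zeta\cdot\tilde\gamma_i'(s)>0. \tag{9}$$

For if (9) failed along a sequence $q\to p$, compactness would give a point of $A\cap\Gamma$. We shall prove that $H(r_0,q)>0$ for all such $q$ and all $0<r_0<\delta$, which gives (2). Assume instead that $H(r_0,q)\le0$.

*Step 1: lifting the arcs into $\{H\le0\}$.* Fix $i$. By (7) and (9), the observation applies at $(r,\tilde\gamma_i(s))$ with $Q=\{\eta:\eta\cdot\tilde\gamma_i'(s)\le0\}$. Hence there is a smooth function $b\ge0$ on $(0,\delta)\times[0,1]$ such that (8) holds at that point with $v=b(r,s)\tilde\gamma_i'(s)$.

Solve $ds/dr=b(r,s)$, $s(r_0)=1$, for decreasing $r$, stopping if $s$ reaches $0$. By 2.1(d), $H(r,\tilde\gamma_i(s(r)))$ is a strictly increasing function of $r$. If $s$ never reached $0$, this function would be defined on $(0,r_0]$ and would tend to $0$ as $r\to0$. It would then be positive at $r_0$, contrary to assumption. So $s$ reaches $0$ at a positive value of $r$, and $H\le0$ along the way.

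Join the two resulting curves at $(r_0,q)$. We obtain a path $(r(t),u(t))$, $0\le t\le1$, on which $H\le0$ and $0<r(t)\le r_0$. Its projection $u(t)$ runs along $\tilde\gamma_1$ and returns along $\tilde\gamma_2$.

*Step 2: deforming the projection into $B$.* Let $Y$ be the union of $B$ and the projection of $A$ to $\Omega$. It is a compact subset of $\Omega$. At each $(r,u)$ choose a vector $v$ as follows.

* If $u\notin Y$, take $v=0$. Then (8) follows from (7).
* If $u\in Y$ and $|u|>1$, apply the observation with $Q=\{0\}$, using the first line of (6).
* If $|u|=1$, apply it with $Q=\{-tu:t\ge0\}$, using the second line of (6). This gives $v\cdot u\ge0$, and a small perturbation gives $v\cdot u>0$.
* If $|u|<1$, take $v=0$. Here (8) is not required.

Use each choice on a small neighborhood, which avoids the cylinder $|u|=1$ unless its center lies there. For centers with $u\in Y$, keep the projections of the neighborhoods inside a fixed compact subset of $\Omega$. A partition of unity gives a smooth field $V(r,u)$ that satisfies (8) for $|u|\ge1$, has $V\cdot u>0$ for $|u|=1$, and vanishes for $u$ outside a compact subset of $\Omega$.

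Follow the solutions of $du/dr=V(r,u)$ as $r$ decreases. They exist for all smaller positive $r$, and they preserve each of $\Omega$, $B$ and $\operatorname{int}B$. A solution starting in $\{H\le0\}$ must enter $\operatorname{int}B$. Otherwise $H$ would decrease strictly along it while tending to $0$.

For $0<\rho\le r_0$, let $u_\rho(t)$ be the value at $r=\min(\rho,r(t))$ of the solution through $(r(t),u(t))$. This is a homotopy of paths in $\Omega$ with endpoints in $B$, and $u_{r_0}=u$. The open sets $\{t:u_\rho(t)\in\operatorname{int}B\}$ grow as $\rho$ decreases, and they cover $[0,1]$. By compactness, some $u_\rho$ lies entirely in $B$. Closing each path by a chord of $B$, we conclude that the loop is null-homotopic in $\Omega$. This is a contradiction.

**Proof of (c).** Choose an open ball $U$ centered at $0$ with $B\subset U\subset\Omega$. Call an arc *rising* at $s$ if the derivative of its norm is positive there. We claim that some diffeomorphism $\Psi$ of $R^{n-1}$, compactly supported in $\Omega\setminus B$, carries both $\gamma_i$ to everywhere rising arcs in $U$. We construct it in stages, retaining the names of the arcs and of $p$ after each stage.

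First, flow along a vector field, compactly supported in $\Omega\setminus B$, that is tangent to $\gamma_1$ and points backward along it outside a short initial segment. This moves $\gamma_1$ into $U$. Next, apply a diffeomorphism that fixes $p$ and is supported in a small ball about $p$ in $U\setminus B$. Its derivative at $p$ can be any matrix of positive determinant. By 3.2(b), we can thus make both arcs rising at $s=1$, while $\gamma_1$ stays in $U$. Both are rising at $s=0$ by 3.2(a).

Choose everywhere rising arcs $\beta_1,\beta_2$ in $U$ that agree with $\gamma_1,\gamma_2$ near their endpoints and meet only at $p$. To find them, describe a rising arc by its direction as a function of the radius in $[1,|p|]$. We need two smooth maps into the sphere $S^{n-2}$, prescribed near the ends and distinct at each radius below $|p|$. General position provides them.

Since $U$ is convex, $\gamma_1$ is homotopic to $\beta_1$ with endpoints fixed. Since the loop is null-homotopic, $\gamma_2$ is homotopic in $\Omega$, with endpoints fixed, to a path in $U$, and hence to $\beta_2$.

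Remove from $\Omega$ a concentric open ball slightly larger than $B$ and a small open ball about $p$. Choose them so that each arc crosses each of the two boundary spheres once, transversally, and so that $\beta_i$ agrees with $\gamma_i$ near the closed balls. Call the remaining manifold $X$. Its dimension is $n-1\ge4$, so $\pi_1(X)\to\pi_1(\Omega)$ is an isomorphism. The parts of $\gamma_i$ and $\beta_i$ in $X$ are therefore homotopic in $X$ relative to their ends.

In dimension at least four, embeddings of a compact one-manifold that are homotopic relative to a neighborhood of its boundary are isotopic in the same sense. This is Whitney's general position theorem [22]: double points in a homotopy depend on three parameters and can be avoided. The isotopy extension theorem [13, Chapter 8] now gives a diffeomorphism, compactly supported in the interior of $X$, that carries both $\gamma_i$ onto the corresponding $\beta_i$. The claim follows.

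Put $\varphi(\sigma(u))=\chi(|\Psi(u)|^2)$, where $\chi$ is smooth, nondecreasing and eventually constant, with $\chi'>0$ on $[0,|\Psi(p)|^2]$. Then $\varphi$ extends smoothly to $\Sigma$, and the set $\{\varphi\le\varphi(d^*)\}$ lies in $\sigma(\Omega)$. On that set, the gradient of $\varphi\circ\sigma$ vanishes only at $u=0$, is a positive multiple of $u$ when $|u|=1$, and has positive inner product with $\gamma_i'$ along each original arc. It thus avoids every pair in (6). Hence (3) holds, and Lemma 2.5 completes the proof. ∎

**3.4 Example.** For any $n\ge3$, let
$$\Omega=\{u\in R^{n-1}:\ |u|<10,\ (u_1,u_2)\ne(2,0)\}.$$
Let the arcs be the segments from $(4/5,\pm3/5,0,\dots,0)$ to $p=(4,0,\dots,0)$. The loop is a triangle that winds once around the deleted set. The resulting test is valid at $\sigma(p)$ and contains no cone test there. By Theorem 2.6, this sufficiency theorem becomes false if Clarke's gradients are replaced by limiting subgradients.

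**3.5 Remark.** The test $\Gamma$ of Example 3.4 is passed by a function that fails every cone test at $d^*$. To see this, take $\varphi\in\mathcal F$ with $\varphi(d^*)<0$, as provided by the proof of Theorem 2.6. The compact set
$$A=\{(d,\xi):\ d\in\Sigma,\ \varphi(d)\le\varphi(d^*),\ \xi\in\partial_L\varphi(d)\}$$
misses $\Gamma$. It meets every cone test $\Gamma(C)$ at $d^*$, as one sees by minimizing $\varphi$ on $C\cap\Sigma$.

Choose a sequence $(d_j,\xi_j)$ in $A$ that clusters at every point of $A$, and put $r_j=4^{-j}$. Let $\chi$ be smooth, supported in $(1/2,2)$, and equal to $1$ near $1$. For large $M$, the function
$$g_0(x)=M|x|+\sum_j\chi(|x|/r_j)\,\xi_j\cdot x$$
has radial derivative at least $1$. Let $\beta(s,t)$ be smooth and compactly supported, with $\beta_s(0,0)=1$. Obtain $g$ by subtracting from $g_0$, for all large $j$, the functions
$$b_j(x)=Mr_jj^{-2}\,\beta\big(j^2(|x|/r_j-1),\ j^2\big|x/|x|-d_j\big|^2\big).$$
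These have disjoint supports, bounded radial derivatives, and tangential gradients $O(1/j)$. Thus $g$ is Lipschitzian.

On the support of $b_j$, the direction and the tangential gradient of $g$ are within $o(1)$ of $(d_j,\xi_j)$. A sequence selected by $\Gamma$ therefore eventually avoids these supports, so $g$ passes $\Gamma$. But the radial derivative of $g$ vanishes at $r_jd_j$, so $g$ fails every test that meets $A$.

**3.6 Corollary.** *Fix $n\ge5$. There exist a rational vector $d^*\in\Sigma$ and a computable sequence of tests $\Gamma_j$, semialgebraic over the rationals, such that no $\Gamma_j$ contains a cone test at $d^*$ and the set*
$$\{j:\ \Gamma_j\text{ is valid at }d^*\}$$
*is not recursively enumerable.*

*Consequently, given any recursively enumerable list of rational semialgebraic tests valid at $d^*$, some valid $\Gamma_j$ contains neither a test from the list nor a cone test at $d^*$.*

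**Proof.** By the Novikov–Boone theorem [19, Chapter 12], there is a finitely presented group $G$ with unsolvable word problem. The words equal to $1$ in $G$ are recursively enumerable, so the remaining words are not.

By a theorem of Stallings (see [10]), every finite two-dimensional complex is homotopy equivalent to a compact polyhedron in $R^4$. Hence there is a connected polyhedron $\Pi\subset R^{n-1}$ with fundamental group $G$. After a small perturbation of a triangulation, its vertices are rational. For a small rational $\varepsilon>0$, the open $\varepsilon$-neighborhood $\Omega$ of $\Pi$ retracts onto $\Pi$ [12, Appendix]. Thus $G$ embeds in $\pi_1(\Omega)$. After a rational translation and dilation, $B\subset\Omega$.

Fix a rational point $p\in\Omega\setminus B$, and put $d^*=\sigma(p)$. Represent the generators of $G$ by rational polygonal loops at $p$ in $\Omega\setminus B$. Fix rational polygonal paths $\lambda_1,\lambda_2$ in $\Omega$ from $(\pm1,0,\dots,0)$ to $p$ that avoid $B$ after their initial points and, together with a chord of $B$, form a null-homotopic loop. All these data are chosen once. For the $j$th word, let $\lambda_{2,j}$ be $\lambda_2$ followed by the loop that the word spells. Parametrize the paths piecewise linearly with rational breakpoints.

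By general position, $\lambda_1$ and $\lambda_{2,j}$ can be uniformly approximated, with endpoints fixed, by smooth arcs forming a configuration. The conditions in 3.2 persist under $C^1$-small changes that fix the endpoints. Hence there are polynomial arcs $\gamma_1,\gamma_2$ with rational coefficients and these endpoints such that:

* they form a configuration in $\Omega$;
* all the segments $[\gamma_1(s),\lambda_1(s)]$ and $[\gamma_2(s),\lambda_{2,j}(s)]$ lie in $\Omega$.

For a given pair of polynomial arcs, these requirements are first-order statements over the real field, and are decidable by Tarski's theorem [21]. An exhaustive search therefore finds such a pair. Let $\Gamma_j$ be its test. Definition 3.2 supplies a rational semialgebraic description of $\Gamma_j$.

The loop of this configuration is null-homotopic exactly when the $j$th word equals $1$ in $G$. By Theorem 3.3, $\Gamma_j$ contains no cone test at $d^*$, and it is valid exactly when that word differs from $1$. This proves the first assertion.

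Finally, a test containing a valid test is valid, and inclusion between rational semialgebraic sets is decidable. If every valid $\Gamma_j$ contained a member of the given list, we could enumerate the valid indices $j$, contrary to the first assertion. ∎
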